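# Bits versus Pulls in Best Arm Identification for Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clustered bandit, each of $N$ agents faces one of $M$ unknown $K$-armed bandits, and a central learner must find every agent's best arm with confidence $1-\delta$. What the learner finds out from some agents saves pulls for the others only if it is sent to them. We ask how many pulls $b$ bits per agent can save, and we determine the minimax trade-off for large $N$, up to constant factors in pulls and bits.

For $\log M\lesssim b\le\sqrt M$ and gap $\Delta$, the answer is $\Theta\big(K\Delta^{-2}(1+\ln(N/\delta)/b)\big)$ pulls per agent. The cost of confidence is therefore divided by the number of bits. Beyond $\sqrt M$ bits it decays exponentially to a floor. At high confidence, $\Theta(\sqrt M\log(2K/M))$ bits are necessary and sufficient for order-optimal sampling. We also determine the trade-off when each agent is contacted only once. There, nothing is gained below $M$ bits, and order-optimal sampling needs $\Theta(M^{3/2}+M\log K)$ bits.

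## 1 Introduction

In federated multi-armed bandits, agents pull arms locally and talk to a central learner. Their preferences usually differ, and one way to model this is to place them in a few hidden clusters. Yash, Karamchandani and Ghosh (2025) introduced best arm identification (BAI) in this model. Agents in one cluster face the same bandit, and different clusters have different best arms.

Their paper is the closest to ours. Write $L=\ln(N/\delta)$ and suppose that all gaps are at least $\Delta$. An agent working alone makes about $KL/\Delta^2$ pulls and sends $\log K$ bits. Their algorithm `BAI-Cl` learns the $M$ best arms and sends that list to every agent, which then makes about $ML/\Delta^2$ pulls. The list costs $O(M\log K)$ bits per agent. They observe a trade-off between the two costs in experiments, but their lower bound does not involve communication.

We ask what the learner should tell an agent when it cannot afford the list. A compressed list gains nothing until about $M$ bits are spent. A better message is a *certificate* for the agent's own guess. This is a set of arms that the guess can beat only if it is right. Certificates may be large, but on average over the clusters they have very short descriptions.

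### 1.1 Our Contributions

*Algorithm Design:* We give an interactive algorithm, *Guess then Certify* (`G-Cert`), and an algorithm `All-Cert` that contacts each agent once.

*Theoretical Guarantees:* For $b\ge\log M$, both use $O(b)$ bits per agent. They make $O(F(b)/\Delta^2)$ and $O(F_1(b)/\Delta^2)$ pulls per agent respectively, where

$$F(b)=M+K2^{-b/M}+\Big(\sqrt M+\frac Kb\,2^{-b/\sqrt M}\Big)L,$$

$$F_1(b)=M+\Big(\sqrt M+\frac{M^2}{M+b}+K2^{-b/M}\Big)L .$$

*Lower Bound and Optimality:* Every term of both functions is necessary, up to a constant factor in $b$. This remains true if the learner knows all $M$ bandits and the agents' replies are free.

The table shows some points on these curves at high confidence ($L\ge K$), without constant factors.

| Scheme | Bits per agent | $\Delta^2\times$ pulls per agent |
|---|---|---|
| Independent agents | $\log K$ | $KL$ |
| `BAI-Cl` (second phase) | $M\log K$ | $ML$ |
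| `G-Cert` | $b\in[\log M,\sqrt M]$ | $KL/b$ |
| `G-Cert` | $\sqrt M\log(2K/M)$ | $\sqrt M L$ |
| `All-Cert` | $M^{3/2}+M\log K$ | $\sqrt M L$ |

## 2 Problem Setup

An unknown mapping $\mathcal M:[N]\to[M]$ assigns agents to clusters. Arm $k$ of cluster $c$ gives independent rewards $X$ with unknown mean $\mu_{c,k}$. The rewards are 1-subGaussian: $\mathbb E e^{s(X-\mu_{c,k})}\le e^{s^2/2}$ for all $s$. The best arm of cluster $c$ is $k_c$, and $S=\{k_1,\dots,k_M\}$.

**Assumption 2.1.** The arms $k_1,\dots,k_M$ are distinct, and $\mu_{c,k_c}\ge\mu_{c,k}+\Delta$ for all $c$ and all $k\ne k_c$.

This is the class in the minimax lower bound of Yash et al., with their separation $\eta$ equal to $\Delta$. All parties know $N,M,K,\Delta,\delta$. Throughout,

$$2\le M\le K,\qquad N\ge MK\log K,\qquad 0<\Delta\le1,\qquad 0<\delta\le1/8 .$$

The condition on $N$ makes the one-time cost of learning the clusters negligible. We write $\log$ for $\log_2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

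Communication is point to point. The learner repeatedly chooses an agent and sends it a nonempty bit string. The agent pulls arms adaptively and replies with a nonempty bit string. An agent's actions depend only on its messages, its rewards, its private coins and a random string shared by all parties. In particular, timing carries no information. An algorithm is *single-message* if it contacts each agent at most once, as `BAI-Cl` does.

An algorithm is $\delta$-PC if, for every instance and mapping, the learner stops and outputs $(k_{\mathcal M(i)})_{i\le N}$ with probability at least $1-\delta$. Costs are measured with the $\mathcal M(i)$ independent and uniform, as in the analysis of `BAI-Cl`. An algorithm *uses $t$ pulls and $b$ bits per agent* if the expected totals are at most $Nt$ and $Nb$ on every instance.

Let $t^*(b)$ be the infimum of $t$ over $\delta$-PC algorithms that use $b$ bits per agent. Let $t_1^*(b)$ be the same infimum over single-message algorithms.

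## 3 Related Work

*Clustered bandits:* Besides `BAI-Cl`, Yash et al. (2025) give `Cl-BAI`, which sends $K$ real numbers per agent, and `BAI-Cl++`, which needs a second separation assumption. In our range of $N$, their lower bound is of order $\ln(1/\delta)/\Delta^2$ pulls per agent. Pal et al. (2023) study regret. Graf et al. (2025) and Chandran et al. (2026) study the recovery of clusters from bandit feedback, without a communication budget.

*Communication in pure exploration:* Hillel et al. (2013) and Tao et al. (2019) trade pulls against rounds. Karpov and Zhang (2023) bound the communication needed to find a common set of top arms. Luong et al. (2026) limit reward feedback to one bit. Our constraint concerns the knowledge that the learner passes to agents whose answers differ. We know of no earlier lower bound relating bits to pulls in this model.

*Tools:* Kushilevitz et al. (1996) proved that among $M$ binary vectors, an average vector is identified by $O(\sqrt M)$ coordinates, and that finite planes make this tight. Our $\sqrt M$ floor, and our use of points and lines, come from that idea. Their result concerns the size of such witnesses, whereas we need the trade-off between size and description length.

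Compressing a set into a superset goes back to approximate membership testing (Carter et al., 1978). Naming the first suitable shared random set is the device of Håstad and Wigderson (2007). Hashing injectively on the receiver's list appears in Orlitsky (1990). Guessing and then verifying is due to Chernoff (1959), and is used by Karnin (2016) and in `BAI-Cl++`.

## 4 Algorithm I: `G-Cert`

Set

$$A=\lceil12M\ln(4N/\delta)\rceil,\qquad \varepsilon=\frac{\delta}{4N^2A},\qquad n_0=\Big\lceil\frac{128\ln(2K/\varepsilon)}{\Delta^2}\Big\rceil\lesssim \frac L{\Delta^2}.$$

To *sweep* a set of arms is to pull each of them $n_0$ times afresh.

We also use Median Elimination (Even-Dar et al., 2006). On a set $U$ of arms it makes $O(|U|/\Delta^2)$ pulls, and with probability at least $1/2$ it returns an arm within $\Delta/2$ of the best in $U$. Its proof uses only Hoeffding's tail bound, so it covers subGaussian rewards.

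The first phase gives the learner one ranking $\succ_c$ of $[K]$ for each cluster. In the description of the algorithm, $k_c$ denotes the top of $\succ_c$ and $S$ the set of tops. From these rankings the learner builds three objects.

- A **list** $U\supseteq S$.
- A **hash** $\varphi$ on $[K]$ that is injective on $S$, together with a **guard set** $Q$. Whenever $k\notin S$ and $\varphi(k)\in\varphi(S)$, every ranking places some arm of $Q$ above $k$.
- For each $a\in[M]$, a **certificate** $R_a$. This is a set that contains, for every $c\ne a$, an arm $k\in S$ with $k\succ_c k_a$.

**Proposition 4.1.** Let $b\ge1$, and fix any $M$ rankings with distinct tops. Using the shared string, the three objects can be described within the following bounds on expectations.

| Object | Bits, $\lesssim$ | Size of the set, $\lesssim$ |
|---|---|---|
| $U$ | $b$ | $M+K2^{-b/M}$ |
| $(\varphi,Q)$, and one value of $\varphi$ | $b+\log M$ | $K4^{-b}$ |
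| $R_a$, averaged over $a$ | $b$ | $\sqrt M+(K/b)2^{-b/\sqrt M}$ |

Let $\beta_a\ge1$ be the description length of $R_a$, and let $\rho_a=1+|R_a|$. Write $\bar\beta$ and $\bar\rho$ for their averages over $a$, and put
$$w_a=1+\beta_a/\bar\beta+\rho_a/\bar\rho,\qquad\text{so that}\qquad \sum_a w_a=3M .$$

**Algorithm 1: `G-Cert`$(b)$**

*First phase.* Agents $1,2,\dots$ in turn sweep $[K]$ and report their empirical rankings. Each is assigned its top arm. Stop when $M$ distinct tops have appeared or no agents remain. Keep one ranking for each top.

*Second phase.* Build the objects above. Send $U,\varphi,Q$ to each remaining agent, and make up to $A$ of the following attempts with it.

1. The agent runs Median Elimination on $U$, obtains a guess $\hat k$, and sends $\varphi(\hat k)$.
2. If $\varphi(\hat k)=\varphi(k_a)$ for some $a$, the learner sends $R_a$ with probability $1/w_a$. If no certificate is sent, the attempt ends.
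3. The agent sweeps $\{\hat k\}\cup Q\cup R_a$. It reports whether the empirical mean of $\hat k$ exceeds all the others by more than $\Delta/2$.
4. If it does, the learner assigns $k_a$ to the agent and moves on.

If all $A$ attempts fail, the learner assigns an arbitrary arm.

The next two theorems give correctness and cost. They and Proposition 4.1 are proved in Appendices A.1 and A.2.

**Theorem 4.2.** `G-Cert` is $\delta$-PC.

**Theorem 4.3.** For $b\ge\log M$, `G-Cert` uses $O(F(b)/\Delta^2)$ pulls and $O(b)$ bits per agent.

**Remark 4.4 (Why $K/b$).** A cluster ranks only one arm of $S$ second, only one third, and so on. On average, then, each rank is given to $k_a$ by one rival cluster. A random set of density $1/b$ very likely handles the rivals that place $k_a$ far below rank $b$. The learner pays only for the others, of which there are about $b$.

**Remark 4.5 (The coin in step 2).** A few certificates may be very expensive, and agents of any cluster may request them through a wrong guess. The coin limits the expected cost of every attempt to the average cost.

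**Remark 4.6 (Shared randomness).** For $b\ge\log K$ the shared string is unnecessary, by the argument of Newman (1991). For each of the at most $K^{KM}$ collections of rankings, Markov's inequality shows that a random string meets the bounds of Proposition 4.1, with larger constants, with probability at least $1/2$. Hence some fixed list of $O(KM\log K)$ strings contains a good one for every collection. Naming it costs $O(\log K)$ bits.

## 5 Algorithm II: `All-Cert`

A single-message learner must speak before it hears the agent's guess. With few bits it sends only the list. With more it sends all the certificates.

**Algorithm 2: `All-Cert`$(b)$**

*First phase.* As in Algorithm 1.

*Second phase, if $b\le M\log(eK/M)$.* Send $U$ and $\varphi$. The agent sweeps $U$ and returns the hash of its empirical best arm. The learner assigns the arm of $S$ with that hash, or an arbitrary arm if there is none.

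*Second phase, otherwise.* Send $S$ exactly. Also send all $M$ certificates, built with $S$ in place of $[K]$ and $b/M$ in place of $b$. The agent carries out the attempts of Algorithm 1 alone, with $U=S$, $Q=\emptyset$ and $\varphi$ the identity. It returns the position of its answer in $S$.

**Theorem 5.1.** For $b\ge\log M$, `All-Cert` is a $\delta$-PC single-message algorithm that uses $O(F_1(b)/\Delta^2)$ pulls and $O(b)$ bits per agent.

The proof is in Appendix A.3.

## 6 Lower Bound

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $b\ge1$. Suppose a $\delta$-PC algorithm uses $t$ pulls per agent, and its learner sends $b$ bits per agent. Then
$$t\gtrsim F(Cb)/\Delta^2 .$$
If the algorithm is single-message, then $t\gtrsim F_1(Cb)/\Delta^2$. Both bounds hold for unit-variance Gaussian rewards, even if the learner knows $(\mu_{c,k})$ and replies are free.

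*Proof Sketch:* The clusters are the points and lines of an incidence structure. To rule out a line through its point, an agent must pull the other arms of that line about $L/\Delta^2$ times. In its own bandit all those arms have mean zero, so only the learner can say where they are. With $b$ bits the learner can help with about $b$ lines, each of about $b$ arms. Appendices A.4–A.6 give the proof.

**Corollary 6.2.** For an absolute constant $C$ and all $b\ge C\log M$,
$$F(Cb)\lesssim\Delta^2t^*(b)\lesssim F(b/C),\qquad F_1(Cb)\lesssim\Delta^2t_1^*(b)\lesssim F_1(b/C).$$
In particular, for such $b$,
$$t^*(b)\asymp\frac K{\Delta^2}\Big(1+\frac Lb\Big)\ \text{ if } b\le\sqrt M,\qquad t_1^*(b)\asymp\frac{KL}{\Delta^2}\ \text{ if } b\le M .$$

**Remark 6.3 (Bits needed for optimal sampling).** Let $L\ge K$. With unlimited communication the optimum is of order $\sqrt ML/\Delta^2$. By Corollary 6.2, reaching this order takes $\Theta(\sqrt M\log(2K/M))$ bits per agent with interaction, and $\Theta(M^{3/2}+M\log K)$ with a single message. The constants here depend on the constant factor allowed in pulls.

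**Remark 6.4 (The range of $b$).** Every $\delta$-PC algorithm needs $b\gtrsim\log M$ when replies are counted. With probability at least $3/8$ it is correct and uses at most $2Nb$ bits. Given the coins, such runs have at most $4^{2Nb}$ possible outputs, while there are $M^N$ equally likely mappings.

**Remark 6.5 (Scope).** The results are minimax and concern large $N$. The constants in the exponents are not matched, and the learner's computation may be exponential in $b$. The extra assumption of `BAI-Cl++` excludes our instances with lines. The bound $t\gtrsim(M+K2^{-Cb/M})/\Delta^2$ uses no lines, so it also holds under that assumption with parameter $\eta_1\le\Delta$.

## A Appendix

### A.1 Proof of Proposition 4.1

A *$p$-random set* contains each arm independently with probability $p$. The shared string supplies independent sequences of such sets. An index $J\ge1$ can be sent in self-delimiting form with at most $1+2\log J$ bits.

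**Claim 1.** Suppose a $p$-random set lies in a family $\mathcal F$ with probability $\pi>0$. Let $R$ be the first set of a shared sequence that lies in $\mathcal F$. Then its index costs at most $1+2\log(1/\pi)$ bits in expectation, and for every fixed set $V$,
$$\mathbb E|R\cap V|\le2p|V|+\ln(1/\pi).$$

*Proof.* The index has mean $1/\pi$. The set $R$ is a $p$-random set conditioned on $\mathcal F$, so $\mathbb E e^{|R\cap V|}\le(1+(e-1)p)^{|V|}/\pi$. Apply Jensen's inequality to both facts. ∎

**The list.** Take $p=2^{-b/M}$ and $\mathcal F=\{U:U\supseteq S\}$. Then $\pi=2^{-b}$. The conditioning does not affect arms outside $S$, so $\mathbb E|U|\le M+pK$.

**The hash and guard set.** Let $q=4^{-b}$ and $H=\lceil4M^2/q\rceil$. Draw a uniform function $\varphi:[K]\to[H]$ and an independent $q$-random set $Q$. Three things can go wrong.

- The hash fails to be injective on $S$. This has probability at most $M^2/(2H)\le1/8$.
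- We have $|Q|>4qK$. This has probability at most $1/4$.
- The guard property fails. Fix $c$ and consider the $j$-th highest arm outside $S$ under $\succ_c$. It hashes into $\varphi(S)$ and has no arm of $Q$ above it with probability at most $(M/H)(1-q)^{j-1}$. Summing over $j$ and $c$ gives $M^2/(Hq)\le1/4$.

So a random pair is valid with probability at least $3/8$, and the first valid pair in a shared sequence costs $O(1)$ expected bits. A hash value costs $\lceil\log H\rceil\lesssim b+\log M$ bits.

**The certificates.** The main estimate is the following.

**Claim 2.** Let $\pi_a$ be the probability that a $p$-random set is a certificate for $a$. Then
$$\frac1M\sum_a\ln\frac1{\pi_a}\le\frac2p .$$

*Proof.* Let $D_{a,c}=\{k\in S:k\succ_ck_a\}$. A set is a certificate for $a$ exactly when it meets $D_{a,c}$ for all $c\neq a$. Increasing events under a product measure are positively correlated (Harris, 1960), so
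$$\pi_a\ge\prod_{c\ne a}\big(1-e^{-p|D_{a,c}|}\big).$$
For fixed $c$, the sizes $|D_{a,c}|$ with $a\ne c$ are exactly $1,\dots,M-1$. Exchanging the sums over $a$ and $c$ gives
$$\frac1M\sum_a\ln\frac1{\pi_a}\le\sum_{j\ge1}\ln\frac1{1-e^{-pj}}\le\int_0^\infty\ln\frac1{1-e^{-px}}\,dx=\frac1p\sum_{s\ge1}\frac1{s^2}\le\frac2p .\qquad∎$$

If $b\le\sqrt M$, take $p=1/b$ and let $R_a$ be the first certificate for $a$ in the shared sequence. By Claims 1 and 2, the average expected cost is $O(b)$ bits. The average expected size is at most $2K/b+2b$. This is the stated bound, because $2^{-b/\sqrt M}\ge1/2$.

If $b>\sqrt M$, first choose a certificate $R'_a$ in the same way with $p=1/\sqrt M$. On average it costs $O(\sqrt M)$ bits and satisfies
$$\mathbb E|R_a'\cap S|\le4\sqrt M,\qquad \mathbb E|R'_a|\le 2K/\sqrt M+2\sqrt M\le4K/\sqrt M .$$
Put $x=b/\sqrt M$. Let $R_a''$ be the first $4^{-x}$-random set of an independent sequence that contains $R'_a\cap S$. Then $R_a=R_a'\cap R_a''$ is a certificate.

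Given $R'_a$, the second index costs at most $1+4x|R'_a\cap S|$ expected bits, which averages to $O(b)$. Also $\mathbb E[\,|R_a|\mid R'_a]\le|R'_a\cap S|+4^{-x}|R'_a|$. Since $2^{-x}\le1/x$, the average expected size is at most $4\sqrt M+4(K/b)2^{-x}$. ∎

### A.2 Proof of Theorems 4.2 and 4.3

Call a sweep *accurate* if all its empirical means have error less than $\Delta/8$. Given the past, a sweep is inaccurate with probability at most $2Ke^{-n_0\Delta^2/128}\le\varepsilon$.

Let $\mathcal E$ be the event that all sweeps of the first phase are accurate. Then $\mathbb P(\mathcal E^c)\le N\varepsilon\le1/(NA)$. On $\mathcal E$ all reported tops are correct, so we may label the stored rankings by their true clusters. They satisfy
$$k'\succ_ck\ \Longrightarrow\ \mu_{c,k'}\ge\mu_{c,k}-\Delta/4. \tag{1}$$

**Claim 3.** On $\mathcal E$, an accurate sweep in step 3 never causes a wrong assignment.

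*Proof.* Suppose the agent is in cluster $c$ and $\varphi(\hat k)=\varphi(k_a)$ with $a\ne c$. If $\hat k=k_a$, then $R_a$ contains an arm $k'\succ_c\hat k$. Otherwise $\hat k\notin S$ by injectivity, and $Q$ contains such an arm. By (1), the empirical lead of $\hat k$ over $k'$ is less than $\Delta/2$, so the test fails. ∎

**Claim 4.** On $\mathcal E$, given the past, each attempt by an agent of cluster $c$ ends in a correct assignment with probability at least $1/(4w_c)\ge1/(12M)$.

*Proof.* Since $k_c\in U$, the guess is $k_c$ with probability at least $1/2$. The certificate is then sent with probability $1/w_c$. The sweep is accurate with probability at least $1/2$, and then $k_c$ leads by more than $3\Delta/4$. ∎

**Correctness.** There are at most $NA$ sweeps, so one of them is inaccurate with probability at most $\delta/4$. By Claim 4, the probability that $\mathcal E$ holds and some agent exhausts its attempts is at most $Ne^{-A/(12M)}\le\delta/4$. Outside these events all assignments are correct, by Claim 3. This proves Theorem 4.2.

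**Cost of the first phase.** On $\mathcal E$, the phase ends once every cluster has appeared. By the coupon collector bound, it involves $O(M\log M)+N\,\mathbb P(\mathcal E^c)\lesssim M\log M$ agents in expectation. Each makes $Kn_0$ pulls and uses $O(K\log K)$ bits. Since $N\ge MK\log K$, the totals are $O(NL/\Delta^2)$ pulls and $O(N\log M)$ bits.

**Cost of the second phase.** Condition on the first phase and the shared string. We have $\beta_a/w_a\le\bar\beta$ and $\rho_a/w_a\le\bar\rho$ for every $a$. So, whatever the guess, an attempt costs in conditional expectation
$$O(b+\bar\beta)\ \text{bits}\qquad\text{and}\qquad O\big(|U|/\Delta^2+n_0(|Q|+\bar\rho)\big)\ \text{pulls}. \tag{2}$$

The cluster of a remaining agent is still uniform. On $\mathcal E$, Claim 4 bounds its expected number of attempts by $\frac1M\sum_c4w_c=12$. On $\mathcal E^c$ it makes at most $A$ attempts, and $A\,\mathbb P(\mathcal E^c)\le1$.

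The first phase does not use the shared string, so we may average (2) over that string by Proposition 4.1. Since $K4^{-b}\le(K/b)2^{-b/\sqrt M}$, the result is $O(b)$ bits and $O(F(b)/\Delta^2)$ pulls. Sending $U,\varphi,Q$ adds $O(b)$ bits. ∎

### A.3 Proof of Theorem 5.1

The first phase is unchanged.

Suppose $b\le M\log(eK/M)$. If all sweeps are accurate, every agent finds its best arm in $U$, and the learner decodes it. Here $M\le eK2^{-b/M}$, so an agent makes $n_0\mathbb E|U|\lesssim K2^{-b/M}L/\Delta^2$ pulls. It uses $O(b)$ bits.

Otherwise, the set $S$ costs $\lceil\log\binom KM\rceil\lesssim b$ bits. Apply Proposition 4.1 with $K=M$ and budget $b/M\ge1$. The $M$ certificates together cost $O(b)$ bits, and $\mathbb E\bar\rho\lesssim\sqrt M+M^2/b$. The argument of Appendix A.2 gives correctness and the bound $O\big((M+L\,\mathbb E\bar\rho)/\Delta^2\big)$ on pulls. Finally, $b\ge M$ implies $M^2/b\le2M^2/(M+b)$. ∎

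### A.4 Hard instances and the cost of searching

Fix an algorithm as in Theorem 6.1 with $t<\infty$. It stops almost surely, because its expected numbers of pulls and messages are finite.

Divide the clusters into *points* and *lines*, and associate with each line a set of points. Given an injection $\sigma:[M]\to[K]$, define Gaussian bandits as follows.

- A point $a$ has mean $\Delta$ on $\sigma(a)$ and mean $0$ elsewhere.
- A line $c$ has mean $2\Delta$ on $\sigma(c)$, mean $\Delta$ on $\sigma(a)$ for each of its points $a$, and mean $0$ elsewhere.

Assumption 2.1 holds. For a point $a$ on a line $c$, let $E_{a,c}\subseteq[M]$ consist of $c$ and the points of $c$ other than $a$. The bandits $a$ and $c$ differ only on $\sigma(E_{a,c})$, and there by at most $2\Delta$.

Let $I$ be an independent uniform agent. Let $\omega$ consist of $I$, the shared string, and the private coins and Gaussian noise of agent $I$. We use the following fact repeatedly.

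**Counting fact.** Given $\omega$ and the mean vector of agent $I$, its pulls are determined by the sequence of messages it receives. At most $1+\sum_{1\le j\le B}2^{j}2^{j-1}\le4^B$ such sequences have total length at most $B$.

**Proposition A.1.** $\Delta^2t\gtrsim M+K2^{-512b/M}$.

*Proof.* Use no lines and draw $\sigma$ uniformly. Let $\mathbb P_a$ be the law when agent $I$ is in cluster $a$. Let $\mathbb P_0$ be the law when all its means are zero and the other agents are unchanged.

Call a pull of $I$ *within budget* if it is among its first $16t$ pulls and $I$ has received at most $16b$ bits so far. Put $m_0=\lceil1/(16\Delta^2)\rceil$. Let $W$ be the set of arms pulled at least $m_0$ times within budget. Then $|W|\le w:=256\Delta^2t$.

Let $O_a$ be the event that the algorithm stops and assigns $\sigma(a)$ to $I$, after $I$ has made at most $16t$ pulls and received at most $16b$ bits. Correctness and Markov's inequality give $\frac1M\sum_a\mathbb P_a(O_a)\ge3/4$.

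The event $O_a\cup\{\sigma(a)\in W\}$ is decided before $I$ sees an $m_0$-th reward from $\sigma(a)$. Indeed, if that pull occurs, the event holds exactly when the pull is within budget. All other rewards have the same law under $\mathbb P_a$ and $\mathbb P_0$. By Pinsker's inequality, the probabilities of this event under the two laws differ by at most $\Delta\sqrt{m_0-1}/2\le1/8$. The events $O_a$ are disjoint, so
$$\frac1M\,\mathbb E_0|W\cap S|\ge\frac34-\frac18-\frac1M\ge\frac18 .$$
Hence $w\ge M/8$. Also $\mathbb P_0(|W\cap S|\ge h)\ge1/16$ for $h=\lceil M/16\rceil$.

Under $\mathbb P_0$ and given $\omega$, the set $W$ belongs to a list of at most $4^{16b}$ sets that does not depend on $\sigma$. Each has size at most $w$, so it contains $h$ arms of $S$ with probability at most $2^M(w/K)^h$. Therefore $1/16\le2^{32b+M}(w/K)^h$, which gives $w\gtrsim K2^{-512b/M}$. ∎

If $L<20$, then $F(b)$ and $F_1(b)$ are both $O(M+K2^{-b/M})$, and Theorem 6.1 follows. From now on assume $L\ge20$.

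### A.5 Proof of Theorem 6.1: interactive algorithms

Put $m=L/(16\Delta^2)$. An agent of point $a$ *covers* a line $c$ through $a$ if it makes at least $m$ pulls in $\sigma(E_{a,c})$. A point is *active* if it lies on some line. An agent is *successful* if all of the following hold:

- its cluster is an active point;
- it covers at least half of the lines through that point;
- it makes at most $100t$ pulls and receives at most $100b$ bits.

**Proposition A.2.** For any fixed instance of Appendix A.4 with at least $2M/5$ active points, agent $I$ is successful with probability at least $1/20$.

*Proof.* Let $\Lambda_i(c)$ be the final log-likelihood ratio of the rewards of agent $i$, for its true cluster against cluster $c$. Put $Z_i=\sum_{c\ne\mathcal M(i)}e^{-\Lambda_i(c)}$.

Let $\psi$ be the posterior on mappings, given all coins and observed rewards. Every decision is a function of these data, so the likelihood factorizes over agents. Hence $\psi(\mathcal M)=\prod_i(1+Z_i)^{-1}$.

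The output defines an estimate $\widehat{\mathcal M}$ of the mapping. Set $\psi(\widehat{\mathcal M})=0$ if the output contains an arm outside $S$. Correctness gives $\mathbb E[1-\psi(\widehat{\mathcal M})]\le\delta$, so $\mathbb P(\psi(\widehat{\mathcal M})\le1-4\delta)\le1/4$. Splitting according to whether $\widehat{\mathcal M}=\mathcal M$,
$$\mathbb P\big(\psi(\mathcal M)\le1-4\delta\big)\le\delta+\mathbb E\big[\psi(\widehat{\mathcal M})\mathbf 1\{\psi(\widehat{\mathcal M})\le1-4\delta\}\big]\le\delta+\frac{1-4\delta}4=\frac14 .$$

Thus $\sum_iZ_i\le(1-4\delta)^{-1}-1\le8\delta$ with probability at least $3/4$. In that case at most $N/20$ agents have $Z_i>160\delta/N$. Since $160e^{-L}\le e^{-L/2}$, the event
$$G=\{\Lambda_I(c)\ge L/2\text{ for all }c\ne\mathcal M(I)\}$$
has probability at least $0.7$. So with probability at least $0.1$, the event $G$ holds and $\mathcal M(I)$ is active.

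Now fix $I$ and the mapping, with $\mathcal M(I)=a$ active. Fix a line $c$ through $a$. Let $V$ be the sum of $(\mu_{a,k}-\mu_{c,k})^2$ over the pulls $k$ of agent $I$. A pull with mean difference $d$ adds $d\xi-d^2/2$ to $\Lambda_I(c)-V$, where $\xi$ is a fresh standard Gaussian. So $e^{\Lambda_I(c)-V}$ is a stopped nonnegative martingale and has mean at most $1$.

If $c$ is not covered, then $V<4\Delta^2m=L/4$. Hence $\mathbb P(G,\ c\text{ is not covered})\le e^{-L/4}$. By Markov's inequality, the probability that $G$ holds and more than half of the lines through $a$ are uncovered is at most $2e^{-L/4}<0.02$.

Each of the two budgets is exceeded with probability at most $0.01$. What remains is at least $0.1-0.04\ge1/20$. ∎

**The construction.** Let $\ell_{\max}=\max(1,\lfloor\sqrt M/8\rfloor)\ge\sqrt M/16$, and fix an integer $1\le\ell\le\ell_{\max}$.

If $M\ge64$, choose a prime $r\in[2\ell,4\ell]$. A *block* consists of the points of $\mathbb F_r^2$ and all lines in $\ell$ fixed directions. It has $r^2+\ell r\le20\ell^2\le M/3$ clusters, at least two thirds of which are points. Take as many disjoint blocks as fit, and make the leftover clusters isolated points. Then at least $4M/9$ points are active.

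If $M<64$, then $\ell=1$. Take one line containing all $r=M-1$ points.

In both cases Proposition A.2 applies. Each active point $a$ lies on $\ell$ lines, and its sets $E_{a,c}$ are disjoint and have size $r\le64\ell$. Put $h=\lceil\ell/2\rceil\le K/2$.

**The floor.** A successful agent makes at least $hm$ pulls, so $100t\ge hm$. Taking $\ell=\ell_{\max}$ gives
$$t\gtrsim\sqrt M\,L/\Delta^2. \tag{3}$$

**The dependence on $b$.** Draw $\sigma$ uniformly. Condition on $\omega$, on an active value $a$ of $\mathcal M(I)$, and on $\sigma(a)$. This fixes the mean vector of $I$, while the rest of $\sigma$ remains uniform. By the counting fact, the vector of pull counts of a successful agent lies in a fixed list of at most $4^{100b}$ vectors, each with sum at most $100t$.

Fix such a vector $n$ and $h$ lines $c_1,\dots,c_h$ through $a$. Write $n(D)=\sum_{k\in D}n_k$. The product $\prod_jn(\sigma(E_{a,c_j}))$ expands into $r^h$ terms. By disjointness, each term is a product of counts at $h$ distinct uniformly random arms other than $\sigma(a)$. Its expectation is therefore at most
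$$\frac{(100t)^h}{(K-1)\cdots(K-h)}\le\Big(\frac{200t}K\Big)^h .$$
If all $h$ lines are covered, the product is at least $m^h$. Markov's inequality and a union bound over the vectors and the choices of lines give
$$\frac1{20}\le4^{100b}\,2^\ell\Big(\frac{200\,rt}{mK}\Big)^h,\qquad\text{and hence}\qquad t\gtrsim\frac{mK}\ell\,2^{-400b/\ell}.$$

Choose $\ell=\min(\lceil b\rceil,\ell_{\max})$. Then $\ell\le2b$ and $b/\ell\le1+16b/\sqrt M$, so
$$t\gtrsim\frac Kb\,2^{-6400b/\sqrt M}\,\frac L{\Delta^2}. \tag{4}$$
Proposition A.1, (3) and (4) prove $t\gtrsim F(Cb)/\Delta^2$. ∎

### A.6 Proof of Theorem 6.1: single-message algorithms

For $M$ at most a constant $M_0$, we have $F_1(2M_0b)\lesssim F(b)$, and the previous bound suffices. So assume that $M$ is large. Put $\tau=100t/m$. It remains to show
$$\tau\gtrsim K2^{-Cb/M}\qquad\text{and}\qquad\tau\gtrsim\frac{M^2}{M+b}.$$

In both proofs we draw the instance at random, with a fixed set of at least $2M/5$ active points. Let $X$ be the message sent to $I$, or the empty string if there is none. Agent $I$ is silent until it receives $X$. Therefore $\mathcal M(I)$ is independent of the triple formed by $X$, $\omega$ and the instance.

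For each active point $a$, let $n^a$ be the pull counts that $I$ would produce in cluster $a$. This vector is a function of $X$, $\omega$ and $\sigma(a)$. Put $x_a=n^a/m$ if the counts sum to at most $100t$, and $x_a=0$ otherwise. Each $x_a$ has total mass at most $\tau$.

Call $a$ *good* if $x_a(\sigma(E_{a,c}))\ge1$ for at least half of its lines $c$. By Proposition A.2 and the independence just noted,
$$\mathbb E\big[\mathbf 1\{|X|\le100b\}\cdot\#\{\text{good points}\}\big]\ge M/20 .$$
So with probability at least $1/40$, we have $|X|\le100b$ and at least $M/40$ good points. Condition on $\omega$ and on the values of $\sigma$ at all points, and take a union bound over $X$. This gives
$$\frac1{40}\le4^{100b}\,\sup\ \mathbb P(\text{at least }M/40\text{ points are good}). \tag{5}$$
The supremum is over the conditioned values and over *fixed* families $(x_a)$ of mass at most $\tau$ each. The probability is over the rest of the instance.

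**A random matching.** Take $\lfloor M/2\rfloor$ lines, each containing a different single point, and draw $\sigma$ uniformly. A point $a$ is good only if its line $c$ is mapped to one of the at most $\tau$ arms where $x_a\ge1$.

Let $h=\lceil M/40\rceil$. While the arms of $h$ given lines are revealed one at a time, at least $K/4$ arms remain available. So (5) gives $1/40\le4^{100b}2^M(4\tau/K)^h$, and $\tau\gtrsim K2^{-8000b/M}$.

**Random partitions.** Let $r=\lceil C_1(1+b/M)\rceil$, where the constant $C_1\ge1$ is chosen below. If $r>M/10$, then $M^2/(M+b)\lesssim1$ and (3) suffices.

Otherwise take $P=r\lfloor M/(2r)\rfloor\in[2M/5,M/2]$ active points. Draw $r$ independent uniform partitions of them into labelled lines of size $r$. This creates $P$ lines. Make the leftover clusters isolated points, and let $\sigma$ be the identity.

Fix $(x_a)$. Let $Y_j$ count the points $a$ whose line $c$ in partition $j$ satisfies $x_a(E_{a,c})\ge1$. Now put $h=\lceil P/640\rceil$.

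**Claim 5.** If $\tau\le h/(4er)$, then $\mathbb P(Y_j\ge P/80)\le8\cdot2^{-h}$.

*Proof.* Colour the points red or blue by independent fair coins. Call a blue point $a$ on line $c$ *marked* if $x_a$ gives total mass at least $1/2$ to $c$ and its red points.

First fix the partition. A point counted by $Y_j$ is blue with probability $1/2$. It is then marked with probability at least $1/2$, by symmetry under swapping the colours of the other points. So with probability at least $1/8$, at least $Y_j/8$ of these points are marked. Hence
$$\mathbb P(Y_j\ge P/80)\le8\,\mathbb P(\text{at least }h\text{ points are marked}).$$

Next view the partition as a uniform placement of the points in $P$ positions, $r$ on each line. Fix the colouring and the positions of the red points. The $v$ blue points fill the remaining positions uniformly, and we may assume $v\ge h$. The lines are disjoint, so a given blue point would be marked on at most $2\tau$ of them, hence in at most $2\tau r$ positions. The probability of at least $h$ marked points is therefore at most
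$$\binom vh\frac{(2\tau r)^h}{v(v-1)\cdots(v-h+1)}=\frac{(2\tau r)^h}{h!}\le\Big(\frac{2e\tau r}h\Big)^h\le2^{-h}.\qquad∎$$

If at least $M/40$ points are good, then $\sum_jY_j\ge Mr/80\ge Pr/40$. Since $Y_j\le P$, at least $r/80$ of the $Y_j$ are then at least $P/80$.

Suppose $\tau\le h/(4er)$. The $Y_j$ are independent, so by Claim 5 this event has probability at most
$$2^r(8\cdot2^{-h})^{r/80}\le2^{-c_1Mr}$$
for an absolute constant $c_1\in(0,1)$ and all large $M$. With $C_1=200/c_1$, the right side of (5) is at most $2^{-200M}$, a contradiction.

Therefore $\tau>h/(4er)\gtrsim M^2/(M+b)$. Together with the matching bound, Proposition A.1 and (3), this proves $t\gtrsim F_1(Cb)/\Delta^2$. ∎
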